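# The Price of Not Knowing the Competitor in a Social Network: A Square-Root Law for the Follower

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A company that knows its competitor's early adopters can approximate its best response within $1-1/e$, as Carnes, Nagarajan, Wild and van Zuylen showed for two diffusion models. We determine how much of this guarantee survives without that knowledge. Suppose the competitor targets at most $b$ consumers without seeing the follower's random choices, and a consumer targeted by both companies decides by a fair coin. Fix $0<r<1$. To reach in expectation a fraction $r$ of the best informed response with $k$ seeds, an uninformed follower needs, in the worst case,

$$(1+o(1))\sqrt{8\big(r+(1-r)\ln(1-r)\big)\,bk}$$

seeds as $b/k\to\infty$, and a polynomial-time algorithm attains this bound in both models. Keeping the factor $1-1/e$ thus costs about $1.454\sqrt{bk}$ seeds. With only $k$ seeds, the best possible factor is $(\frac12+o(1))\sqrt{k/b}$. The lower bounds use no complexity assumption and hold on connected undirected graphs with all edges active.

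**General Terms:** Algorithms, Theory

**Keywords:** Social Networks, Viral Marketing, Lower Bounds, Value of Information

## 1. INTRODUCTION

When two products spread through the same social network, the value of targeting a consumer depends on whom the other company targets. A well-connected consumer may bring in a whole community, or almost nobody if the competitor reaches that community first.

Carnes, Nagarajan, Wild and van Zuylen [2] studied this problem for a *follower*, company $A$, that knows the set $I_B$ of early adopters (or *seeds*) of its competitor $B$. They extended the independent cascade model of Kempe, Kleinberg and Tardos [10] in two ways. In both, they proved that hill climbing finds a $(1-1/e-\varepsilon)$-approximate best response.

Knowing $I_B$ is a strong assumption, which they justify by market research or espionage. They also estimate what this knowledge is worth. In one experiment on a coauthorship network, the high-degree heuristic needs about 15% more seeds than hill climbing to reach the same number of consumers [2, Figure 7]. That experiment compares two particular methods on one network. It leaves open how much the *best* uninformed method can be forced to pay.

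In this paper we answer that question for a follower facing a much larger competitor. If the competitor has $b$ seeds and the informed follower has $k$, then any fixed fraction $r<1$ of the informed optimum costs on the order of $\sqrt{bk}$ seeds in the worst case. We find the leading constant for every such $r$, assuming that contested consumers decide by a fair coin.

The square root comes from a conflict between two uses of a seed. The follower can contest consumers whom the competitor serves well, which earns a share of order $1/b$ per seed. It can also try to guess where the competitor has left an opening. We construct a network on which no division of the budget between these uses does well, and we give an algorithm that matches this example by dividing the budget equally.

Section 2 reviews earlier work. Section 3 describes the models, and Section 4 proves the bounds. Section 5 evaluates them numerically, and Section 6 discusses the assumptions and open questions.

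## 2. BACKGROUND

We first recall the closest earlier results and a tool that we will need.

**Influence maximization against an unknown competitor:** The best-response algorithms of [1, 2, 11] take the competitor's seeds as input. Zuo et al. [12] allow these seeds to come from a distribution that is known or is learned through repeated play. He and Kempe [9] seek one seed set that is good for every influence function in a given list. Their guarantee is relative to the best such set, and does not bound what that set loses by not knowing the true function. We are not aware of an earlier tight bound on this loss for a single campaign against unknown seeds.

**Lotteries over committees:** Suppose voters rank candidates and judge a committee by its best member. Cheng et al. [6] show that there is a *stable lottery* over committees of size $K$: any fixed committee of size $k\le K$ is strictly preferred by an expected fraction less than $k/K$ of the voters. Through Lemma 1 below, this gives an uninformed follower an additive error of $nk/K$ on $n$ consumers. That error may exceed the entire informed optimum.

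Our algorithm builds on this literature. Multiplicative weights is used in [6]. Measuring a candidate by a function of its rank in a lottery follows Charikar et al. [4]. Mixing two lotteries equally to obtain a square-root bound appears, for a different objective, in Ebadian et al. [7]. The connection between rankings and competitive location on graphs is also known; see [8] and [4, Section 1.3].

**Multiplicative weights:** Let $|V|=n\ge2$, and let $g^1,\dots,g^T\in[0,1]^V$ be any sequence of gain vectors. Let $\mu_t(c)$ be proportional to $\exp(\eta\sum_{s<t}g^s(c))$, where $\eta=\sqrt{8\ln n/T}$. Then for every $c\in V$ [3, Theorem 2.2],

$$\sum_{t}g^t(c)\le\sum_t\langle\mu_t,g^t\rangle+\sqrt{(T/2)\ln n}. \tag{1}$$

**Our results:** For $0<r<1$, and writing $z_+=\max\{z,0\}$, define

$$F(r)=r+(1-r)\ln(1-r)=\int_0^\infty(r-1+e^{-z})_+\,dz=\sum_{j\ge2}\frac{r^j}{j(j-1)}. \tag{2}$$

In the setting of Section 3, for fixed $r$ and $b/k\to\infty$, we show that $(1+o(1))\sqrt{8F(r)bk}$ seeds are necessary and sufficient to guarantee a fraction $r$ of the informed optimum.

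The lower bound also limits the value of partial espionage. On our networks, $\varepsilon k(\log_2 n)/100$ arbitrary bits about $I_B$ cannot lift the follower's ratio by $\varepsilon$ above the bound. By comparison, $k\lceil\log_2n\rceil$ bits suffice to name a best response.

## 3. MODELING AN UNINFORMED FOLLOWER

As in [2], the network is an undirected graph $G=(V,E)$ on $n$ nodes with unit edge lengths. Each edge $uv$ is *active* independently with probability $p_{uv}$. Distances are measured along active edges, and a node connected to no seed adopts neither product.

Since the follower does not know $I_B$, its seed set $S$ may intersect $I_B$. Following Bharathi et al. [1], each node of $S\cap I_B$ chooses a product by an independent fair coin before diffusion starts. Let $f(S|I_B)$ be the expected number of nodes that adopt $A$. Our benchmark is the optimum of the informed problem of [2]:

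$$\mathrm{OPT}(I_B)=\max\{f(X|I_B):X\subseteq V-I_B,\ |X|\le k\}.$$

A *blind strategy with budget $K$* chooses a random set $S$ of at most $K$ nodes. It knows the network, $b$ and $k$, but not $I_B$. It is *$r$-competitive* if

$$\mathbb E f(S|I_B)\ge r\cdot\mathrm{OPT}(I_B)\quad\text{for every fixed }I_B\text{ with }|I_B|\le b.$$

A strategy with *$m$ bits of advice* also receives an $m$-bit string, which may be any function of the network and $I_B$. Throughout, $b,k,K$ are positive integers.

We treat both diffusion models through one representation. A *list* $L$ is an ordering of a subset of $V$. Define $w_L(S|I_B)$ by looking at the first member of $S\cup I_B$ in $L$. Its value is $1$ if that node lies only in $S$, and $\frac12$ if it lies in both sets. It is $0$ if the node lies only in $I_B$ or does not exist.

**LEMMA 1.** *In each model, one can sample in polynomial time a list $L$, whose distribution depends only on the network, such that $f(S|I_B)=n\,\mathbb E\,w_L(S|I_B)$ for all $S$ and $I_B$.*

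We prove this separately for the two models. The devices used, reverse sampling and random tie-breaking orders, are standard [5, 11].

### 3.1 The distance-based model

Here each node adopts the product of a uniformly random nearest seed.

PROOF OF LEMMA 1 FOR THIS MODEL. Sample the active edges and a uniformly random node $v$. List the component of $v$ by increasing distance from $v$, ordering ties uniformly at random. The first seed in the list is a uniformly random nearest seed of $v$. □

### 3.2 The wave propagation model

Here a node at distance $\ell\ge1$ from the seeds copies a uniformly random active neighbor at distance $\ell-1$ from the seeds.

PROOF OF LEMMA 1 FOR THIS MODEL. Sample the active edges, a uniformly random node $v$, and an independent uniformly random order of the active edges at each node. Order the paths from $v$ first by length, and then lexicographically using these edge orders. List the nodes in the order of their least paths. Breadth-first search computes this list.

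The first seed in the list is the endpoint of the least path from $v$ to the seed set. At each node, this path takes the first edge that decreases the distance to the seed set. These choices are uniform and independent, so the path is distributed as the chain of copying in the model. □

## 4. BOUNDS ON THE FOLLOWER'S BUDGET

We first derive the two theorems from lemmas proved in Sections 4.1 and 4.2. All statements hold in both models.

**THEOREM 1.** *Let $b>2k$, $0<r<1$ and $y=-\ln(1-r)$, and suppose that*

$$K(K+2yk)\le 8F(r)\,k\,(b-2k). \tag{3}$$

*For every $\varepsilon>0$ there are arbitrarily large connected graphs, with all edges active, on which no blind strategy with budget $K$ is $(r+\varepsilon)$-competitive. This remains true with $m\le\varepsilon k(\log_2n)/100$ bits of advice.*

PROOF. For each large integer $M$, Section 4.1 constructs a graph with $M^{10}\le n\le M^{11}$ and competitor sets $B_\pi$ of size at most $b$, indexed by $\pi\in[M]^k$. It assigns to each $S$ with $|S|\le K$ a set $\tilde S$, independent of $\pi$, and defines a count $J(\tilde S,\pi)$ of correctly guessed coordinates of $\pi$. By Lemmas 2 and 3, for a constant $\alpha>0$ independent of $M$,

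$$\mathrm{OPT}(B_\pi)\ge M^{10}\Big(\alpha-\frac1M\Big),\qquad f(S|B_\pi)\le M^{10}\Big(\alpha r+\frac{\alpha J(\tilde S,\pi)}k+\frac4M\Big).$$

Choose $\pi$ uniformly. Once its coins are fixed, the strategy has at most $2^m$ possible outputs. Since $m\ln2\le0.11\,\varepsilon k\ln M$, Lemma 4 gives $\mathbb E J/k\le0.22\,\varepsilon+o(1)$ as $M\to\infty$. For large $M$, the expected influence is therefore at most

$$M^{10}\big(\alpha(r+\varepsilon/2)+4/M\big)<(r+\varepsilon)M^{10}(\alpha-1/M).$$

Averaging over the coins, the guarantee fails for some $\pi$. □

**THEOREM 2.** *Let $b\ge16k$ and $0<r<1$, and suppose that*

$$K^2\ge8F(r)\,k\,(b+K). \tag{4}$$

*For every $\varepsilon>0$, every network has an $(r-\frac K{2b}-\varepsilon)$-competitive blind strategy with budget $K$. It can be sampled in time polynomial in the input size, $b$, $K$ and $1/\varepsilon$.*

PROOF. We may assume $n\ge2$. Put $\lambda=K/(2(b+K))$. Given distributions $\mu,\nu$ on $V$ and a list $L$, Section 4.2 defines explicit gains $g_1,g_2\in[0,1]^V$ and a number $\Lambda$. Lemma 5 shows that

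$$b\langle\mu,g_1\rangle+k\langle\nu,g_2\rangle\le\Lambda. \tag{5}$$

Lemma 6 shows that if $S$ consists of $K$ independent draws from $(\mu+\nu)/2$, then for all disjoint $X$ and $I_B$,

$$\mathbb E_S\,w_L(S|I_B)-(r-\lambda)\,w_L(X|I_B)\ge\Lambda-\sum_{c\in I_B}g_1(c)-\sum_{c\in X}g_2(c). \tag{6}$$

The algorithm runs two copies of multiplicative weights, with distributions $\mu_t$ and $\nu_t$, for $T=\lceil n^2(b+k)^2\ln n/\varepsilon^2\rceil$ rounds.

1. In round $t$, sample a fresh list $L_t$ using Lemma 1. Compute $g_1^t,g_2^t$ from $(\mu_t,\nu_t,L_t)$. Update $\mu_t$ with $g_1^t$ and $\nu_t$ with $g_2^t$.
2. At the end, choose $t\in[T]$ uniformly and output $K$ independent draws from $(\mu_t+\nu_t)/2$.

Fix $I_B$ and an optimal informed response $X$, and sum (6) over the rounds. Apply (1) to each of the at most $b$ nodes of $I_B$ and the at most $k$ nodes of $X$. By (5) and the nonnegativity of the gains, the right-hand sides sum to at least $-(b+k)\sqrt{(T/2)\ln n}$.

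Since $L_t$ is independent of $(\mu_t,\nu_t)$, taking expectations and using Lemma 1 gives

$$\mathbb E f(S|I_B)\ge(r-\lambda)\mathrm{OPT}(I_B)-n(b+k)\sqrt{\frac{\ln n}{2T}}\ge(r-\lambda)\mathrm{OPT}(I_B)-\frac{\varepsilon}{\sqrt2}.$$

Now $\lambda\le K/(2b)$, and $\mathrm{OPT}(I_B)\ge1$ except in the trivial case $I_B=V$. The remaining slack in $\varepsilon$ covers computing the gains and probabilities to polynomially many bits. □

**COROLLARY 1.** *As $b/k\to\infty$:*

*(a) For fixed $0<r<1$, the least budget that admits an $r$-competitive blind strategy on every network is $(1+o(1))\sqrt{8F(r)bk}$.*

*(b) The best ratio that blind strategies with budget $k$ can guarantee on every network is $(\frac12+o(1))\sqrt{k/b}$.*

PROOF. For (a), fix $0<r^-<r<r^+<1$ and a small $\delta>0$. Note that $k=o(\sqrt{bk})$ and $\sqrt{bk}=o(b)$. Hence $K=\lfloor(1-\delta)\sqrt{8F(r^-)bk}\rfloor$ eventually satisfies (3) for $r^-$, and is insufficient by Theorem 1. Likewise $K=\lceil(1+\delta)\sqrt{8F(r^+)bk}\rceil$ eventually satisfies (4) for $r^+$, and is sufficient by Theorem 2. The claim follows from the continuity of $F$.

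For (b), take $K=k$ and $\varepsilon=\delta\sqrt{k/b}$. By (2), $F(r)=(1+o(1))r^2/2$ as $r\to0$. So (3) eventually holds for $r=(\frac12+\delta)\sqrt{k/b}$, and (4) for $r=(\frac12-\delta)\sqrt{k/b}$. Since $K/(2b)=o(\sqrt{k/b})$, letting $\delta\to0$ completes the proof. □

### 4.1 A network with hidden openings

Assume (3), and put

$$d=\lfloor b/k\rfloor-1,\qquad\gamma=2yk/K,\qquad\alpha=1-e^{-\gamma}.$$

Then $d\ge1$ and $dk\ge b-2k$. We first construct a random list and then realize it in a graph.

There are $k$ *regions*, each with $M$ *plans*. Each plan has its own $d+2$ nodes: an *opening*, a *decoy* and $d$ *guards*. Call all these nodes *candidates*, and let $C$ be the set of candidates.

A vector $\pi\in[M]^k$ selects one *true plan* in each region. Let $B_\pi$ consist of the guards and decoys of the true plans, so that $|B_\pi|=k(d+1)\le b$. Let $X_\pi$ consist of their $k$ openings. For $S\subseteq C$, let $J(S,\pi)$ be the number of true plans whose opening or decoy lies in $S$.

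To generate a list, choose a region uniformly. Independently for each plan $i$ of that region, draw a uniform priority $u_i\in[0,1]$, and independently declare the plan *open* with probability $\alpha$. If it is not open, put one of its guards, chosen uniformly, *on duty*. The list consists of:

1. the guards on duty, by increasing $u_i$;
2. the opening and then the decoy of each open plan, these pairs ordered by increasing $u_i$;
3. all remaining candidates, in a fixed order.

Write $P(S|\pi)=\mathbb E\,w_L(S|B_\pi)$ for this distribution of lists.

**LEMMA 2.** *For every $\pi$ we have $P(X_\pi|\pi)=\alpha$. For every $S\subseteq C$ with $|S|\le K$,*

$$P(S|\pi)\le\alpha\big(r+J(S,\pi)/k\big).$$

PROOF. Condition on the list using region $j$, and let $\beta$ be the first member of $B_\pi$ in it. If the true plan of region $j$ is open, $\beta$ is its decoy. Otherwise $\beta$ is its guard on duty. Thus the third part of the list never matters, and $X_\pi$ wins exactly when the true plan is open. This proves the first claim.

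Suppose $S$ contains $s_j$ guards and $t_j$ other candidates of region $j$. We use a union bound over the ways $S$ can win.

*Guards.* A guard of a false plan precedes $\beta$ with probability

$$\frac{1-\alpha}d\Big(\alpha+\frac{1-\alpha}2\Big)=\frac{1-\alpha^2}{2d}.$$

A guard of the true plan never precedes $\beta$. It equals $\beta$ and wins the coin toss with probability $(1-\alpha)/(2d)$. So the guards contribute at most $s_j/(2d)$.

*Openings and decoys.* These can win only if the true plan is open, so together they contribute at most $\alpha$. Suppose none of them belongs to the true plan. Given that the true plan is open with priority $u$, each false plan is open with a smaller priority independently with probability $\alpha u$. By convexity, $1-\alpha u\ge e^{-\gamma u}$. The contribution is therefore at most

$$\alpha\int_0^1\big(1-(1-\alpha u)^{t_j}\big)\,du\le\alpha\,\varphi(\gamma t_j),\qquad\text{where }\varphi(z)=\int_0^1(1-e^{-zu})\,du.$$

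Averaging over the regions,

$$P(S|\pi)\le\frac1k\sum_{j}\Big(\frac{s_j}{2d}+\alpha\varphi(\gamma t_j)\Big)+\frac{\alpha J(S,\pi)}k. \tag{7}$$

The function $\varphi$ is concave and equals $1-(1-e^{-z})/z$ for $z>0$. Differentiating gives

$$\varphi'(y)=F(r)/y^2,\qquad\varphi(y)+y\varphi'(y)=r.$$

Using $\alpha\ge\gamma/(1+\gamma)$ and then (3),

$$\alpha\gamma\varphi'(y)\ge\frac{4k^2F(r)}{K(K+2yk)}\ge\frac k{2(b-2k)}\ge\frac1{2d}.$$

Bound $\varphi$ by its tangent at $y$. The $j$th summand of (7) is then at most

$$\alpha\big(\varphi(y)-y\varphi'(y)+\gamma\varphi'(y)(s_j+t_j)\big).$$

Since $\sum_j(s_j+t_j)\le K$ and $\gamma K/k=2y$, the average of the summands is at most $\alpha(\varphi(y)+y\varphi'(y))=\alpha r$. □

In a graph the follower may target any node, so we must also rule out a gain from seeds outside $C$.

**LEMMA 3.** *For all large $M$ there is a connected graph with $C\subseteq V$, all edges active, and $M^{10}\le n\le M^{11}$, with the following properties.*

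*(i) $\mathrm{OPT}(B_\pi)\ge M^{10}(\alpha-1/M)$ for every $\pi$.*

*(ii) For each $S\subseteq V$ with $|S|\le K$ there is a set $\tilde S\subseteq C$ with $|\tilde S|\le K$ such that $f(S|B_\pi)\le M^{10}(P(\tilde S|\pi)+4/M)$ for every $\pi$.*

PROOF. Let $Q=|C|$, which is at most $M^2$ for large $M$. Draw $N=M^5$ independent lists. For fixed $S\subseteq C$ and $\pi$, Hoeffding's inequality shows that the sample average of $w_L(S|B_\pi)$ differs from $P(S|\pi)$ by more than $1/M$ with probability at most $2e^{-2M^3}$. There are at most $2^{M^2}M^k$ pairs $(S,\pi)$. For large $M$ we can therefore fix lists for which every difference is at most $1/M$.

For each of these lists, create a *hub* with $M^5$ pendant leaves. Join the hub to the candidate in position $p$ of its list by a new path of length $Q+p$, called a *connector*. There are $M^{10}$ leaves and at most $2NQ^2\le2M^9$ other nodes.

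Any path between two hubs, or between two candidates, contains two whole connectors and so has length greater than $2Q$. Hence the distance from a hub to its $p$th candidate is exactly $Q+p$. In particular, if $w_L(X_\pi|B_\pi)=1$, the leaves of the hub of $L$ have a unique nearest seed, and it lies in $X_\pi$. They adopt $A$ in both models. With Lemma 2, this proves (i).

For (ii), form $\tilde S$ from $S$ by keeping the candidates, moving each interior node of a connector to that connector's candidate, and discarding hubs and leaves. Call a hub *spoiled* if $S$ contains the hub, one of its leaves, or an interior node of one of its connectors. At most $K$ hubs are spoiled.

Let $v$ be an unspoiled hub with list $L$, and let $\beta$ be the first member of $B_\pi$ in $L$. We claim that each leaf of $v$ adopts $A$ with probability at most $w_L(\tilde S|B_\pi)$. This is trivial if a member of $\tilde S$ precedes $\beta$, so assume that none does.

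Consider a path to $v$ from a node of $S-C$. If it contains another hub, its length exceeds $2Q$. Otherwise it starts inside a connector and leaves through a candidate $c\in\tilde S$, so its length exceeds the distance from $c$ to $v$. In both cases it is longer than the distance from $\beta$ to $v$. All candidate seeds other than $\beta$ are also farther from $v$ than $\beta$ is.

Thus $\beta$ is the unique nearest seed of every leaf of $v$. These leaves adopt $A$ with probability $\frac12$ if $\beta\in S$, in which case $\beta\in\tilde S$, and with probability $0$ otherwise. This proves the claim.

The leaves of unspoiled hubs therefore contribute at most $M^{10}(P(\tilde S|\pi)+1/M)$. The leaves of spoiled hubs number at most $KM^5\le M^9$, and the remaining nodes number at most $2M^9$. □

It remains to show that short advice reveals few true plans.

**LEMMA 4.** *Let $\mathcal S$ be a family of at most $2^m$ subsets of $C$, each of size at most $K$. For uniformly random $\pi$,*

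$$\mathbb E\max_{S\in\mathcal S}J(S,\pi)\le\frac{2\big(m\ln2+K/\sqrt M\big)}{\ln M}.$$

PROOF. Put $\theta=\sqrt M$. Suppose $S$ contains the opening or decoy of $\tau_j$ plans of region $j$. Then $\sum_j\tau_j\le K$, and the independence of the coordinates of $\pi$ gives

$$\mathbb E\,\theta^{J(S,\pi)}=\prod_j\Big(1+(\theta-1)\frac{\tau_j}M\Big)\le e^{K/\sqrt M}.$$

By Jensen's inequality, $\theta^{\mathbb E\max J}\le\mathbb E\,\theta^{\max J}\le2^me^{K/\sqrt M}$. Taking logarithms proves the lemma. □

### 4.2 Two lotteries for the follower

Assume $b\ge16k$ and (4). Put $h=K/2$ and recall that $\lambda=K/(2(b+K))$. Then

$$\lambda<\tfrac12,\qquad(1-2\lambda)h=b\lambda. \tag{8}$$

Fix distributions $\mu,\nu$ on $V$ and a list $L$. For $c\in L$, let $q(c)$ be the $\mu$-mass of the nodes preceding $c$, plus $\mu(c)/2$. Let $\nu[c]$ be the $\nu$-mass of the nodes up to and including $c$. Define

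$$\Lambda=\min\{\lambda,\,1-e^{-h\nu(L)}\},\qquad g_1(c)=\big(\Lambda-b\lambda\,q(c)\big)_+,\qquad g_2(c)=\big(r-1+e^{-h\nu[c]}\big)_+,$$

with both gains zero outside $L$.

The lottery $\mu$ contests the competitor's seeds, aiming to win each list with a small probability $\Lambda$. The lottery $\nu$ looks for openings, aiming to win with probability $r$ whenever the informed follower wins. The gains measure the shortfalls from these two targets.

**LEMMA 5.** *We have $b\langle\mu,g_1\rangle\le\Lambda/2$ and $k\langle\nu,g_2\rangle\le\Lambda/2$. In particular, (5) holds.*

PROOF. Starting at $0$, lay intervals of lengths $\mu(c)$ end to end in the order of $L$. The midpoint of the interval of $c$ is $q(c)$. Since $q\mapsto(\Lambda-b\lambda q)_+$ is convex and nonnegative,

$$\langle\mu,g_1\rangle\le\int_0^\infty(\Lambda-b\lambda q)_+\,dq=\frac{\Lambda^2}{2b\lambda}\le\frac\Lambda{2b}.$$

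For the second inequality there are two cases.

*Case 1 ($\Lambda=\lambda$):* Lay out intervals of lengths $\nu(c)$ in the same way. Then $g_2(c)$ is the value of a nonincreasing function at the right endpoint of the interval of $c$. By (2) and (4),

$$k\langle\nu,g_2\rangle\le k\int_0^\infty(r-1+e^{-hq})_+\,dq=\frac{2kF(r)}K\le\frac K{4(b+K)}=\frac\Lambda2.$$

*Case 2 ($\Lambda<\lambda$):* Here $h\nu(L)=-\ln(1-\Lambda)\le2\Lambda$, because $\Lambda<\frac12$. Since $g_2\le r$,

$$k\langle\nu,g_2\rangle\le kr\,\nu(L)\le4kr\Lambda/K.$$

Combining (4) with $F(r)\ge r^2/2$ and $b\ge16k$ gives $K\ge8kr$, so this is at most $\Lambda/2$. □

**LEMMA 6.** *If $S$ consists of $K$ independent draws from $(\mu+\nu)/2$, then (6) holds for all disjoint $X$ and $I_B$.*

PROOF. Write $w=\mathbb E_S\,w_L(S|I_B)$. For every $U\subseteq V$,

$$\Pr[S\cap U\neq\emptyset]\ge1-e^{-h\mu(U)-h\nu(U)}. \tag{9}$$

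Since $X$ and $I_B$ are disjoint, $w_L(X|I_B)$ is $0$ or $1$. The gains are nonnegative, so it suffices to prove (6) with some of them omitted.

*Case 1 ($w_L(X|I_B)=1$):* The first member $c$ of $X$ in $L$ precedes every member of $I_B$ in $L$. The follower wins if $S$ contains $c$ or an earlier node. By (9),

$$w\ge1-e^{-h\nu[c]}\ge r-g_2(c)\ge(r-\lambda)+\Lambda-g_2(c).$$

*Case 2 ($w_L(X|I_B)=0$ and $I_B$ misses $L$):* The follower wins if $S$ meets $L$. Hence $w\ge1-e^{-h\nu(L)}\ge\Lambda$.

*Case 3 ($w_L(X|I_B)=0$ and $I_B$ meets $L$):* Let $\beta$ be the first member of $I_B$ in $L$, and let $U$ be the set of nodes preceding it. Then $w$ is the average of the probabilities that $S$ meets $U$ and that $S$ meets $U\cup\{\beta\}$.

Put $z=hq(\beta)$, so that $h\mu(U)+h\mu(U\cup\{\beta\})=2z$. By (9) and the subadditivity of $x\mapsto1-e^{-x}$,

$$w\ge\tfrac12(1-e^{-2z})\ge\frac z{1+2z}.$$

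Rearranging gives $w\ge(1-2w)z$. If $w\ge\lambda$, then $w\ge\Lambda$ and we are done. Otherwise (8) gives

$$w\ge(1-2\lambda)z=b\lambda\,q(\beta)\ge\Lambda-g_1(\beta).\quad\square$$

## 5. NUMERICAL VALUES

The table gives the leading constant in Corollary 1(a).

| Fraction $r$ of the informed optimum | $1/4$ | $1/2$ | $1-1/e$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| Budget divided by $\sqrt{bk}$ | 0.523 | 1.108 | 1.454 | 2.315 | 2.748 |

The constant stays below $\sqrt8$ as $r\to1$. Thus $\sqrt{8bk}$ blind seeds secure a $1-o(1)$ fraction of the informed optimum as $b/k\to\infty$.

The two theorems are close even for moderate $b$. Consider the worst-case budget needed to obtain $1-1/e$ of the influence of one informed seed.

- For $b=100$, it lies between 14 and 19. Theorem 1 applies with $(K,r)=(13,0.632)$ and Theorem 2 with $(19,0.73)$.
- For $b=10{,}000$, it lies between 145 and 149, using $(144,0.632)$ and $(149,0.64)$.

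These are evaluations of the worst-case bounds. On a particular network, such as the one studied in [2], the cost may be much smaller.

## 6. CONCLUDING REMARKS

We have determined, for $b/k\to\infty$, how many seeds replace knowledge of the competitor's early adopters in the two models of [2].

The fair coin is a real assumption in Theorem 2. If contested nodes always go to the competitor, Theorem 1 still holds, but linearly many seeds become necessary. To see this, take $b+k$ disjoint stars with $W$ leaves each and all edges active, and let the competitor target $b$ uniformly random centers. An informed follower wins at least $kW$ nodes. A blind follower wins at most $KkW/(b+k)+K$ in expectation. Letting $W\to\infty$ shows that ratio $r$ requires $K\ge r(b+k)$.

Theorem 2 needs to count only the competitor's *undisclosed* seeds. If a set $D$ of its seeds is known and at most $b$ others are hidden, cut each sampled list just before its first member of $D$. This preserves the payoff of every informed response and can only understate the payoff of the algorithm, so the same proof applies.

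Two questions remain. We do not know the exact tradeoff when $b/k$ is bounded. Our lower-bound networks also have nodes of high degree and are far from planar, and it would be interesting to know which natural restrictions on the network reduce the value of knowing the competitor.
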